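# Online Convex Optimization with Many Hard Constraints: Each Constraint in Its Own World

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online convex optimization with $m$ hard constraints per round, and asks how much *each individual constraint* must be violated when the regret is $O(\sqrt T)$. Guo, Liu, Wei and Ying obtained $O(1)$ violation for fixed constraints and $O(T^{3/4})$ violation for adversarial ones, and later work lowered the second bound to about $\sqrt T$. These bounds treat all constraints as one. We give a deterministic RAnk-Layered Online Optimization algorithm (RALOO) with $O(\sqrt T)$ regret. For every constraint and every set of rounds simultaneously, its violation is
$$O\Big(\min\big\{N,\ \sqrt{N\log(mT)},\ \sqrt k\,\log(mT)\big\}\Big)$$
on that constraint's own scale. Here $N$ is the number of different functions the constraint shows on those rounds, and $k$ is the rank of its gradients on them. The ambient dimension does not appear, and the other constraints enter only through $\log m$. Thus a fixed constraint has constant violation and a low-rank adversarial constraint has logarithmic violation, even when the total violation is necessarily linear in $T$. We prove a lower bound that matches up to an absolute constant in $N$, $k$, $m$ and $T$ over a wide range of these parameters. For strongly convex losses, the same violation bounds hold with $O(\log T)$ regret.

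## 1 Introduction

In online convex optimization, a learner repeatedly picks a decision $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ and then pays a convex loss $f_t(x_t)$. In the constrained version (COCO), the decision should also satisfy inequalities that are revealed only after it is made. Large systems have many such inequalities. A network has one for each link, and a data center has one for each cluster. Each involves few variables, the variables are shared, and some of the inequalities change far more often than others.

Write $g_{t,i}(x)\le0$ for constraint $i\in[m]$ in round $t$. A constraint is *hard* if slack in one round does not offset excess in another. Its violation on a set $I$ of rounds is then
$$\mathcal V_i(I):=\sum_{t\in I}g_{t,i}^+(x_t),\qquad (\cdot)^+=\max(\cdot,0).\tag{1}$$
The main theorem of Guo et al. [6] concerns $m=1$ and $I=[T]$. Their algorithm RECOO has $O(\sqrt T)$ regret and serves two worlds:

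- **Fixed constraints**, which do not depend on $t$. The violation is $O(1)$.
- **Adversarial constraints**, which change arbitrarily. The violation is $O(T^{3/4})$.

Several constraints are usually handled by merging them into $g_t=\max_i g_{t,i}$. This can lose everything. Take $\mathcal X=[0,1]^d$ with $m=d\ge T$. Let constraint $i$ vanish except in round $i$, when it equals $x^{(i)}$ or $1-x^{(i)}$, whichever is larger at the learner's decision. Every algorithm has merged violation at least $T/2$, although no constraint is violated twice. So even an optimal bound for the merged constraint may say nothing about the individual ones.

We ask whether one sequence of decisions can give every constraint the guarantee that its own structure allows. We show that it can, and that the price is to replace $\log T$ by $\log(mT)$.

### 1.1 Main contributions

**Algorithm:** RALOO follows a regularized leader inside the set of decisions that are still feasible. Each constraint contributes its own regularizers, placed on the subspaces in which it has been violated. The algorithm needs neither the horizon, nor the ranks, nor the type of any constraint.

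**Regret and violation bounds:** Let $G_i$ bound the gradients of constraint $i$. Let $D_i$ be the diameter of $\mathcal X$ in the variables that this constraint involves, and put $\Lambda=\ln(16mT)$.

- RALOO has $O(\sqrt T)$ regret and $\mathcal V_i(I)=O\big(G_iD_i\min\{N,\sqrt{N\Lambda},\sqrt k\Lambda\}\big)$ for all $i$ and $I$ (Theorem 1).
- For every $\varepsilon>0$, constraint $i$ exceeds $\varepsilon G_iD_i$ in only $O\big(k\Lambda\ln(1+\frac1{k\varepsilon^2})\big)$ rounds of $I$ (Theorem 1).
- For strongly convex losses, the regret becomes $O(\log T)$ and the violation bounds are unchanged (Theorem 2).
- The bound on $\mathcal V_i$ is optimal up to a constant, including the term $\log m$ (Theorem 3).

| Reference | Regret | Violation guaranteed for an adversarial constraint |
|---|---|---|
| Guo et al. [6] | $O(\sqrt T)$ | $O(T^{3/4})$ |
| Sinha, Vaze [14] | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
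| Balasundaram et al. [1] | $O(\sqrt T)$ | $O(T^{1/3})$ for $d=2$ |
| Sarkar, Sinha [13] | $O(\sqrt T)$ | $O_d(\sqrt T)$ |
| Sarkar, Chakrabartty [12] | $O(\sqrt{Td\log d})$ | $O(\sqrt{Td\log d})$ |
| **RALOO** | $O(\sqrt T)$ | $O(\min\{N,\sqrt{N\Lambda},\sqrt k\Lambda\})$ |

Table 1: Convex losses. The earlier bounds are for the merged constraint and grow with the diameter of $\mathcal X$. The last row scales with $D_i$, and $N\le T$ and $k\le d$ belong to the individual constraint.

Two special cases show the gain.

- On the box $[0,1]^d$, every constraint that involves at most $k$ coordinates has violation $O(G_ik\log(mT))$. This holds for every $d$, however the constraints overlap.
- In the model of [6], where $m=1$, the violation is $O(1)$ in the fixed world and $O(\min\{\sqrt{T\log T},\sqrt d\log T\})$ in the adversarial world. In addition, for *every* $k$-dimensional subspace, the rounds whose constraint gradient lies in it contribute only $O(\sqrt k\log T)$. The subspace may be chosen in hindsight.

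**Analysis:** As in [6], a single inequality bounds regret and violation together. Two difficulties are specific to our setting. First, many constraints can be violated in the same round, and each needs its own credit for the progress made. We use regularizers that rise above their old tangent planes after a cut, so that the credits add. Second, the relevant subspaces are unknown. We build them greedily in layers, and the lower layers pay for the higher ones.

### 1.2 Related work

**Fixed constraints:** Mahdavi et al. [8] studied long-term constraints in online convex optimization. The hard violation metric was analyzed in [19, 18] before [6].

**Adversarial constraints:** Sinha and Vaze [14] obtained $O(\sqrt T\log T)$ violation and showed that $\Omega(\sqrt T)$ is necessary when $d\ge T$. From them we take the use of exponentially growing penalties, capped through the trivial lower bound on regret. They later traded regret for smaller violation [15]. Playing inside the accumulated feasible set follows [16], and is also the basis of [1, 12, 13]. For strongly convex losses, [12, 13] obtain logarithmic violation with constants that depend on $d$. A lower bound of order $(\log T)^{(d-1)/(d+1)}/\log\log T$ appears in [13]. The single-constraint part of our lower bound combines its growing phases and sphere packing with the fresh coordinates of [14].

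**Geometric tools:** Our regularizer is a variant of the entropic barrier [2], smoothed in the manner of the Wills functional [17]. Gaussian-weighted centroids and Grünbaum's inequality were used to chase nested convex bodies in [3]. See [4] for recent work on that problem and [11] for the related question of small-loss regret. Those problems have one cost to control. Dong et al. [5] combine blockwise cutting planes with barriers in offline optimization, and bound the total number of oracle calls. Our layering of vectors resembles the forest decomposition of Nagamochi and Ibaraki [9].

## 2 COCO-Hard with many constraints

In round $t$ the learner picks $x_t\in\mathcal X$. It then observes a subgradient $\nabla f_t(x_t)$, the functions $g_{t,1},\dots,g_{t,m}$, and subgradients $\nabla g_{t,i}(x_t)$.

Constraint $i$ has a known *scope*, a subspace $E_i\subseteq\mathbb R^d$ that contains its subgradients. An example is the span of the coordinates it involves. The choice $E_i=\mathbb R^d$ is always allowed, so scopes are not an extra assumption. We write $P_W$ for the orthogonal projection onto a subspace $W$, and put $D_i:=\operatorname{diam}(P_{E_i}\mathcal X)$.

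**Offline COCO** Let $S_0=\mathcal X$ and
$$S_t=\{x\in\mathcal X:\ g_{\tau,i}(x)\le0\text{ for all }\tau\le t,\ i\in[m]\}.$$
The baseline minimizes $\sum_{t\le T}f_t$ over $S_T$. As in [6], this set is assumed to be nonempty. A constraint with $D_i=0$ is then never violated, so we take $D_i>0$.

**Regret and violation** The regret is
$$\mathcal R(T):=\sum_{t=1}^Tf_t(x_t)-\min_{u\in S_T}\sum_{t=1}^Tf_t(u),$$
and the violation is (1). For $I\subseteq[T]$ we measure constraint $i$ by
$$N_i(I):=\big|\{g_{t,i}:t\in I\}\big|,\qquad k_i(I):=\dim\operatorname{span}\{\nabla g_{t,i}(x_t):t\in I\}.$$
A fixed constraint has $N_i(I)\le1$. In general $N_i(I)\le|I|$ and $k_i(I)\le\dim E_i$.

## 3 RALOO: A rank-layered online optimization algorithm

Translate $\mathcal X$ so that it contains the origin. The algorithm uses three objects.

**Cuts.** If $g_{t,i}(x_t)>0$, then $\nabla g_{t,i}(x_t)\ne0$ because $S_t\neq\emptyset$. In that case put
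$$a_{t,i}=\frac{\nabla g_{t,i}(x_t)}{\|\nabla g_{t,i}(x_t)\|},\qquad v_{t,i}=\frac{g_{t,i}(x_t)}{D_i\|\nabla g_{t,i}(x_t)\|}.$$
Otherwise put $v_{t,i}=0$. When $v_{t,i}>0$, the subgradient inequality gives
$$\langle a_{t,i},y-x_t\rangle\le-v_{t,i}D_i\qquad\text{for all }y\in S_t.\tag{2}$$
Since $a_{t,i}\in E_i$, this implies $v_{t,i}\le1$.

**Regularizers.** Fix $s,\sigma>0$. For a nonzero subspace $W$, a nonempty compact convex set $S$, and $\theta,z\in W$, define
$$U_{W,S}(\theta,z)=\max_{y\in S}\Big\{\langle\theta,y\rangle-\frac{\|P_Wy\|^2}{2s^2}-\frac{\|z-P_Wy\|^2}{2\sigma^2}\Big\},$$
$$\psi_{W,S}(\theta)=\ln\int_W\frac{e^{U_{W,S}(\theta,z)}\,dz}{\big(2\pi(s^2+\sigma^2)\big)^{\dim W/2}},\qquad \phi_{W,S}(x)=\sup_{\theta\in W}\big\{\langle\theta,x\rangle-\psi_{W,S}(\theta)\big\}.\tag{3}$$

**Buckets.** A *track* is a triple $(i,p,r)$ with $i\in[m]$ and integers $0\le r<p$. Its parameters are
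$$q=p-r,\qquad s=2^{-r}D_i,\qquad \sigma=2^{-p-1}D_i .$$
For each $j\in\mathbb Z$ the track has one *bucket*, of weight $(1+\frac1{12q})^j$. A bucket $b$ is a list of vectors. We write $w_b$ for its weight, $|b|$ for its length and $W_b$ for its span. It is *active* once $|b|\ge4^r$. For a bucket that is active at the end of round $t$, let $\phi_{b,t}=\phi_{W_b,S_t}$, using its span at that time and the parameters of its track.

Put $\hat f_t(x)=\langle\nabla f_t(x_t),x-x_t\rangle+\frac\mu2\|x-x_t\|^2$, where $\mu=0$ for general convex losses. The objective after round $t$ is
$$\Phi_t(x)=\underbrace{\sum_{\tau\le t}\hat f_\tau(x)+\alpha_t\|x\|^2+FD\sum_{i=1}^mQ_i(t)\frac{\|P_{E_i}x\|^2}{D_i^2}}_{H_t(x)}+FD\sum_{b\text{ active}}w_b\,\phi_{b,t}(x),$$
with $D$ and $F$ as in Assumptions 1 and 2 below.

> **RALOO — A Rank-Layered Online Optimization Algorithm**
>
> **Initialization:** $Q_i(0)=\frac1{4m}$, all buckets empty, learning rates $\alpha_t$.
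>
> For $t=1,2,\dots$
>
> - **Decision:** play a minimizer $x_t$ of $\Phi_{t-1}$ over $S_{t-1}$.
> - **Observe** the feedback, and form $S_t$, $a_{t,i}$ and $v_{t,i}$.
> - **Penalty update:** set $Q_i(t)=\big(1+\frac12v_{t,i}^2\big)Q_i(t-1)$ for each $i$.
> - **Bucket update:** for each track $(i,p,r)$ with $p\le t$ and $v_{t,i}>2^{-p}$, start at its heaviest bucket of weight at most $\omega_t=\frac1{12mt^5}$. While the current bucket $b$ is active and $a_{t,i}\in W_b$, *pass* it and move to the next heavier bucket. Append $a_{t,i}$ to the first bucket that is not passed.

Only finitely many buckets are nonempty at any time. Hence each walk ends and $\Phi_t$ is a finite sum.

The regularizer $\phi_{W,S}$ makes $P_Wx_t$ the centroid of a log-concave density on $W$. A cut with normal in $W$ and depth at least $2\sigma$ removes a constant fraction of its mass, whatever the losses and the other constraints are doing. A vector therefore earns credit from every bucket it passes, and this credit pays for storing it in a heavier bucket. Repeated violations in one subspace drive the weights up geometrically. The weights cannot exceed $O(T)$, which limits how often this can happen.

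RALOO stores the past constraints and solves a convex program whose terms involve integrals. It is much more expensive per round than RECOO, and we make no claim about its running time.

For $m=1$ and $E_1=\mathbb R^d$, the following are the boundedness and Lipschitz assumptions used in [6].

**Assumption 1** *$\mathcal X$ is compact and convex, with diameter at most $D$.*

**Assumption 2** *Each $f_t$ is convex and continuous, and its subgradients satisfy $\|\nabla f_t(x)\|\le F$ on $\mathcal X$.*

**Assumption 3** *Each $g_{t,i}$ is convex and continuous, and its observed subgradient lies in $E_i$ and has norm at most $G_i$.*

**Theorem 1** *Let $\mu=0$ and $\alpha_t=\frac FD\sqrt{t+1}$. Under Assumptions 1–3, RALOO has the following guarantees for every $T$, with $\Lambda=\ln(16mT)$:*
$$\mathcal R(T)\le3FD\sqrt T,$$
*and, for every $i\in[m]$ and every $I\subseteq[T]$, with $N=N_i(I)$ and $k=k_i(I)$,*
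$$\mathcal V_i(I)\le G_iD_i\,\min\Big\{N,\ \sqrt{3N\Lambda},\ 600\pi\sqrt k\,\Lambda\Big\}.\tag{4}$$
*Moreover, if $k\ge1$, then for every $\varepsilon>0$,*
$$\big|\{t\in I:\ g_{t,i}(x_t)>\varepsilon G_iD_i\}\big|\le600\,k\Lambda\ln\Big(1+\frac1{k\varepsilon^2}\Big).\tag{5}$$

**Remark 1** *The bounds hold on every sequence. The adversary may therefore be adaptive, and $I$ may be chosen afterwards. With $\varepsilon=1/T$, (5) says that a constraint of rank $k$ holds to accuracy $G_iD_i/T$ in all but $O(k\log T\log(mT))$ rounds.*

Curvature of the losses improves the regret and leaves the violation bounds intact.

**Assumption 4** *Each $f_t$ is $\mu$-strongly convex on $\mathcal X$, with $\mu>0$.*

**Theorem 2** *Let $\alpha_t=0$. Under Assumptions 1–4, RALOO satisfies (4), (5) and*
$$\mathcal R(T)\le\frac{F^2}{2\mu}(1+\ln T)+FD .$$

**A matching lower bound**

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $T\ge C$, $\ln m\le T^{1/4}$, $2\le N\le T/4$ and $k\ge C\ln\Lambda$. Then there are a set $\mathcal X$, scopes of dimension at most $k$, and constants $F,G_i$ such that every deterministic algorithm guaranteeing $\mathcal R(T)\le FDT^{3/4}$ suffers*
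$$\max_{i\in[m]}\frac{\mathcal V_i([T])}{G_iD_i}\ge c\,\min\big\{N,\sqrt{N\Lambda},\sqrt k\,\Lambda\big\}$$
*on some feasible instance with linear losses, affine constraints, and $N_i([T])\le N$ for all $i$. If $m\ge T$, the losses can be taken to be zero.*

**Remark 2** *Theorem 3 extends to randomized algorithms with guarantees in expectation. The mean decision is a deterministic function of the past functions, and by Jensen's inequality playing it increases neither regret nor violation. We do not claim that (4) is tight for $k=o(\log\log(mT))$, or that the product of logarithms in (5) is necessary.*

Theorem 1 is proved next. Theorems 2 and 3 are proved in Appendices C and D.

### 3.1 Proof of Theorem 1

The key lemma bounds the sum of the regret and all the weights. Its proof is in Appendix B. Put
$$\Pi(T):=\sum_{i=1}^mQ_i(T)+\sum_bw_b|b|,$$
where the second sum runs over all buckets at the end of round $T$.

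**Lemma 1 (Joint self-bounding property)** *Suppose that Assumptions 1–3 hold, that the losses are $\mu$-strongly convex with $\mu\ge0$, and that $\alpha_t\ge0$ is nondecreasing. Then for every $u\in S_T$,*
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)+FD\,\Pi(T)\le FD+\alpha_TD^2+\sum_{t=1}^T\delta_t,\qquad \delta_t:=\min\Big\{FD,\frac{F^2}{4\alpha_{t-1}+2\mu t}\Big\}.\tag{6}$$

**Regret bound:** Here $\alpha_TD^2=FD\sqrt{T+1}$ and $\sum_t\delta_t\le\sum_t\frac{FD}{4\sqrt t}\le\frac12FD\sqrt T$. The right side of (6) is therefore at most $3FD\sqrt T$, and $\Pi(T)\ge0$ gives the regret bound. The first sum in (6) is at least $-FDT$, so we also get
$$\Pi(T)\le4T.\tag{7}$$
The rest of the proof uses only (7) and the update rules. Fix $i$ and $I$, and write $v_t=v_{t,i}$. Note that $g_{t,i}^+(x_t)\le G_iD_iv_t$.

**Violation bound: few different constraints.** Since $x_t\in S_{t-1}$, a function can be violated only when it first appears. So at most $N$ rounds of $I$ have $v_t>0$, and $\sum_{t\in I}v_t\le N$.

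By (7), $Q_i(T)/Q_i(0)\le16mT$. Using $\ln(1+\frac12v^2)\ge\frac13v^2$ on $[0,1]$, we obtain
$$\sum_{t=1}^Tv_t^2\le3\Lambda.\tag{8}$$
The Cauchy–Schwarz inequality now gives $\sum_{t\in I}v_t\le\sqrt{3N\Lambda}$. This proves the first two bounds in (4).

**Violation bound: adversarial constraints of low rank.** If $k=0$, no round of $I$ is violated, so let $k\ge1$. Put
$$\nu(\varepsilon)=|\{t\in I:v_t>\varepsilon\}|,\qquad L=\ln\Big(1+\frac1{k\varepsilon^2}\Big).$$
We show that $\nu(\varepsilon)\le600k\Lambda L$, which implies (5).

If $k\varepsilon^2\ge1$, then $L\ge\frac{\ln2}{k\varepsilon^2}$. Hence (8) gives $\nu(\varepsilon)\le3\Lambda/\varepsilon^2\le5k\Lambda L$.

Suppose now that $k\varepsilon^2<1$. Choose integers $p$ and $r$ with
$$2^{-p}\le\varepsilon<2^{-p+1},\qquad 4^r\le k<4^{r+1}.$$
Then $4^r\le k<\varepsilon^{-2}\le4^p$, so $(i,p,r)$ is a track. Every round $t\ge p$ with $v_t>\varepsilon$ stores a vector in one of its buckets.

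*The track has few nonempty buckets.* A nonempty bucket has weight at most $4T$, by (7). By the starting rule, its weight is at least $\frac{12}{13}\omega_T=\frac1{13mT^5}$. The ratio of these two numbers is $52mT^6\le e^{6\Lambda}$. Since $\ln(1+\frac1{12q})\ge\frac1{13q}$, there are at most $1+78q\Lambda\le79q\Lambda$ nonempty buckets.

*Each bucket holds few vectors from $I$.* After its first $4^r$ entries a bucket is active, and it then accepts only vectors outside its current span. The later entries are therefore linearly independent, and at most $k$ of them come from rounds in $I$. So the bucket holds at most $4^r+k\le2k$ vectors from $I$.

The rounds $t<p$ number $q+r-1\le q+k-1\le kq$. Altogether,
$$\nu(\varepsilon)\le kq+158kq\Lambda\le159kq\Lambda .$$
Finally, $4^q<16/(k\varepsilon^2)$ and $L\ge\ln2$ give $q\le2+L/\ln4\le3.7L$. Hence $\nu(\varepsilon)\le600k\Lambda L$.

Integrating over $\varepsilon$ and using $\int_0^\infty\ln(1+x^{-2})\,dx=\pi$ yields
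$$\sum_{t\in I}v_t=\int_0^\infty\nu(\varepsilon)\,d\varepsilon\le600\pi\sqrt k\,\Lambda .$$
This is the third bound in (4). ∎

## 4 Conclusions

The distinction between fixed and adversarial constraints can be drawn separately for each constraint and each set of rounds. At $O(\sqrt T)$ regret, the violation of a constraint is governed by its own scale, its own number of different functions and its own rank. Sharing the decision with $m-1$ other constraints replaces $\log T$ by $\log(mT)$, and this is unavoidable. We leave open the exact rate at very small rank, the best form of (5), and whether these guarantees are possible at the per-round cost of RECOO.

## A Auxiliary lemmas

We use three standard facts.

- **Grünbaum's inequality** [7, Lemma 5.12]. Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.
- **Conjugate subgradients** [10, Theorem 23.5]. If $\psi$ is closed, proper and convex, then $\theta\in\partial\psi^*(x)$ if and only if $\theta$ maximizes $\langle\cdot,x\rangle-\psi$.
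- **Sum rule** [10, Theorem 23.8]. If the domains of finitely many proper convex functions have a common relative interior point, then the subdifferential of their sum is the sum of their subdifferentials.

Fix $s,\sigma>0$. The function $U_{W,S}$ is convex in $\theta$, being a maximum of affine functions. It is concave in $z$, being a partial maximum of a jointly concave function over a convex set. Since $S$ is bounded, $e^{U_{W,S}}$ has Gaussian tails in $z$. Hence $\psi_{W,S}$ is finite on $W$, and it is convex by Hölder's inequality. Extended by $+\infty$ outside $W$, it has conjugate $\phi_{W,S}$. In particular, $\phi_{W,S}$ is convex and lower semicontinuous.

**Lemma 2** *The functions in (3) have the following properties.*

*(a) $\phi_{W,S}\ge0$, its domain is $S+W^\perp$, and for $u\in S$,*
$$\phi_{W,S}(u)\le\frac{\|P_Wu\|^2}{2s^2}+\frac{\dim W}2\ln\Big(1+\frac{s^2}{\sigma^2}\Big).$$

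*(b) If $W\subseteq W'$, $S'\subseteq S$ and $\theta\in W$, then $\psi_{W',S'}(\theta)\le\psi_{W,S}(\theta)$.*

**Proof** Minimizing over $y$ shows that, for all vectors $y$ and $z$,
$$\frac{\|y\|^2}{2s^2}+\frac{\|z-y\|^2}{2\sigma^2}\ge\frac{\|z\|^2}{2(s^2+\sigma^2)}.\tag{9}$$

(a) By (9) and a Gaussian integral, $\psi_{W,S}(\theta)\le\max_{y\in S}\langle\theta,y\rangle$. Taking $\theta=0$ gives $\phi_{W,S}\ge0$. If $P_Wx\notin P_WS$, then large multiples of a separating $\theta\in W$ give $\phi_{W,S}(x)=\infty$.

For $u\in S$, take $y=u$ in the definition of $U_{W,S}$ and integrate. This gives
$$\psi_{W,S}(\theta)\ge\langle\theta,u\rangle-\frac{\|P_Wu\|^2}{2s^2}+\frac{\dim W}2\ln\frac{\sigma^2}{s^2+\sigma^2},$$
which yields the upper bound. As $\phi_{W,S}(x)$ depends only on $P_Wx$, the domain is $S+W^\perp$.

(b) Write $z'\in W'$ as $z+z''$, with $z\in W$ and $z''\in W'\cap W^\perp$. Apply (9) to the components in $W'\cap W^\perp$, and enlarge $S'$ to $S$. This gives
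$$U_{W',S'}(\theta,z')\le U_{W,S}(\theta,z)-\frac{\|z''\|^2}{2(s^2+\sigma^2)}.$$
Integrating over $z''$ cancels the additional normalizing factor. ∎

The next lemma says that a cut lifts the regularizer above its old tangent plane. Bounds of this form can be added over any number of constraints.

**Lemma 3** *Let $\theta\in\partial\phi_{W,S}(x)$, let $W\subseteq W'$, and let $S'\subseteq S$ be nonempty, compact and convex. Then for all $y$,*
$$\phi_{W',S'}(y)\ge\phi_{W,S}(x)+\langle\theta,y-x\rangle.\tag{10}$$
*If some unit vector $a\in W$ satisfies $\langle a,y'-x\rangle\le-2\sigma$ for all $y'\in S'$, then $\frac14$ may be added to the right side.*

**Proof** The vector $\theta$ lies in $W$ and attains the supremum defining $\phi_{W,S}(x)$. By Lemma 2(b),
$$\phi_{W',S'}(y)\ge\langle\theta,y\rangle-\psi_{W,S'}(\theta)=\phi_{W,S}(x)+\langle\theta,y-x\rangle+\Delta,$$
where $\Delta:=\psi_{W,S}(\theta)-\psi_{W,S'}(\theta)\ge0$. This proves (10). It remains to show that $\Delta\ge\frac14$ under the additional hypothesis.

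Let $Z$ and $Z'$ be random vectors in $W$ with densities proportional to $e^{U_{W,S}(\theta,\cdot)}$ and $e^{U_{W,S'}(\theta,\cdot)}$. For $\eta\in W$, completing the square gives
$$U_{W,S}(\theta+\eta,z)=U_{W,S}(\theta,z+\sigma^2\eta)+\langle\eta,z+\sigma^2\eta\rangle-\tfrac12\sigma^2\|\eta\|^2 .$$
Exponentiating and integrating over $z$, we find
$$\psi_{W,S}(\theta+\eta)-\psi_{W,S}(\theta)=\ln\mathbb E\,e^{\langle\eta,Z\rangle}-\tfrac12\sigma^2\|\eta\|^2.\tag{11}$$
The same identity holds for $S'$ and $Z'$.

By (11), $\nabla\psi_{W,S}(\theta)=\mathbb EZ$. The optimality of $\theta$ then gives $\mathbb EZ=P_Wx$. Let $B=\{z\in W:\langle a,z-x\rangle<0\}$. Since $a\in W$, the complement of $B$ in $W$ is a closed halfspace containing $\mathbb EZ$. Grünbaum's inequality gives
$$\Pr(Z\in B)\le1-e^{-1}.$$

For $\lambda\ge0$, the hypothesis on $S'$ implies
$$\psi_{W,S'}(\theta+\lambda a)\le\psi_{W,S'}(\theta)+\lambda\big(\langle a,x\rangle-2\sigma\big).$$
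Together with (11) for $S'$, this gives $\mathbb E\,e^{\lambda\langle a,Z'-x\rangle}\le e^{-2\sigma\lambda+\sigma^2\lambda^2/2}$. Markov's inequality with $\lambda=2/\sigma$ yields
$$\Pr(Z'\in B)\ge1-e^{-2}.$$

Finally, integrate $e^{U_{W,S'}}\le e^{U_{W,S}}$ over $B$ to obtain
$$(1-e^{-2})\,e^{\psi_{W,S'}(\theta)}\le(1-e^{-1})\,e^{\psi_{W,S}(\theta)}.$$
Thus $\Delta\ge\ln(1+e^{-1})>\frac14$. ∎

## B Proof of Lemma 1

The function $\Phi_t$ is finite and lower semicontinuous on the compact set $S_t$, so $M_t:=\min_{S_t}\Phi_t$ is attained. Also $M_0\ge0$.

**One round.** Let $\mathcal A$ be the set of buckets active at the end of round $t-1$. For $b\in\mathcal A$, the domain of $\phi_{b,t-1}$ is $S_{t-1}+W_b^\perp$. Its relative interior contains that of $S_{t-1}$. The sum rule at the minimizer $x_t$ therefore provides $\theta_b\in\partial\phi_{b,t-1}(x_t)$ such that
$$\Big\langle\nabla H_{t-1}(x_t)+FD\sum_{b\in\mathcal A}w_b\theta_b,\ y-x_t\Big\rangle\ge0\qquad\text{for all }y\in S_{t-1}.\tag{12}$$

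Fix $y\in S_t$. The numbers $\alpha_t$ and $Q_i(t)$ do not decrease, and newly active buckets contribute nonnegative terms. Hence
$$\Phi_t(y)\ge\hat f_t(y)+H_{t-1}(y)+FD\sum_{b\in\mathcal A}w_b\phi_{b,t}(y).\tag{13}$$

Expand the quadratic $H_{t-1}$ around $x_t$, with $h=y-x_t$:
$$\begin{aligned}\hat f_t(y)+H_{t-1}(y)={}&H_{t-1}(x_t)+\langle\nabla H_{t-1}(x_t),h\rangle\\&+\Big[\langle\nabla f_t(x_t),h\rangle+\big(\alpha_{t-1}+\tfrac{\mu t}2\big)\|h\|^2\Big]+FD\sum_iQ_i(t-1)\frac{\|P_{E_i}h\|^2}{D_i^2}.\end{aligned}$$
The bracket is at least $-\delta_t$. By (2), $\|P_{E_i}h\|\ge v_{t,i}D_i$. So the $i$-th term of the last sum is at least $Q_i(t-1)v_{t,i}^2=2\big(Q_i(t)-Q_i(t-1)\big)$.

Let $\mathcal P_t$ be the set of buckets passed in round $t$, and let $b\in\mathcal P_t$ belong to track $(i,p,r)$. A track receives at most one vector per round. Hence $b\in\mathcal A$, and its span contained $a_{t,i}$ before this round. Moreover $v_{t,i}D_i>2^{-p}D_i=2\sigma$, so by (2) the second part of Lemma 3 applies to $b$. For the other buckets of $\mathcal A$ we use (10). Thus, for every $b\in\mathcal A$,
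$$\phi_{b,t}(y)\ge\phi_{b,t-1}(x_t)+\langle\theta_b,h\rangle+\tfrac14\mathbf 1[b\in\mathcal P_t].$$

Substitute these bounds into (13), drop the linear terms by (12), and minimize over $y\in S_t$:
$$M_t\ge M_{t-1}-\delta_t+FD\Big(2\sum_i\big(Q_i(t)-Q_i(t-1)\big)+\frac14\sum_{b\in\mathcal P_t}w_b\Big).\tag{14}$$

**Total credit.** Consider a walk that starts at weight $w$ and ends at weight $w'$. The weights it passes form a geometric progression with ratio $1+\frac1{12q}$, so they sum to $12q(w'-w)$. The walk therefore contributes $3q(w'-w)$ to the last term of (14).

In round $t$ there are at most $mt^2$ walks, each with $q\le t$ and $w\le\omega_t$. The terms $3qw$ thus total at most
$$\sum_{t\ge1}3mt^3\omega_t=\sum_{t\ge1}\frac1{4t^2}\le\frac12.$$
Write $q_b$ for the parameter $q$ of the track of $b$. Summing (14) over $t$ and using $2\sum_iQ_i(0)=\frac12$, we get
$$M_T\ge-\sum_{t=1}^T\delta_t+FD\Big(2\sum_iQ_i(T)+3\sum_bq_bw_b|b|-1\Big).\tag{15}$$

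**Cost at the comparator.** Let $u\in S_T$, and let $b$ be an active bucket of track $(i,p,r)$. Since $0\in\mathcal X$ and $W_b\subseteq E_i$, we have $\|P_{W_b}u\|\le\|P_{E_i}u\|\le D_i$. Also $4^r\le|b|$ and $\dim W_b\le|b|$. Lemma 2(a) gives
$$\phi_{b,T}(u)\le\frac{4^r}2+\frac{|b|}2\ln\big(1+4^{q_b+1}\big)\le\frac{|b|}2\big(1+q_b\ln17\big)\le2q_b|b|.$$
Convexity with modulus $\mu$ gives $\hat f_t(u)\le f_t(u)-f_t(x_t)$. Therefore
$$M_T\le\Phi_T(u)\le\sum_{t=1}^T\big(f_t(u)-f_t(x_t)\big)+\alpha_TD^2+FD\Big(\sum_iQ_i(T)+2\sum_bq_bw_b|b|\Big).\tag{16}$$
Combining (15) and (16) and using $q_b\ge1$ proves (6). ∎

## C Proof of Theorem 2

Apply Lemma 1 with $\alpha_t=0$. The bound $\delta_t\le F^2/(2\mu t)$ gives the stated regret. The bound $\delta_t\le FD$ gives $\Pi(T)\le1+2T\le4T$, which is (7). The derivation of (4) and (5) from (7) in Section 3.1 then applies unchanged. ∎

## D Proof of Theorem 3

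### D.1 A common building block

Put $J_0=\lfloor\frac18\log_{64}T\rfloor$ if $m<T$, and $J_0=\lfloor\log_{32}(m/2)\rfloor$ if $m\ge T$. For large $T$, in both cases $c_0\Lambda\le J_0\le\Lambda$ for an absolute constant $c_0>0$. Let
$$J=\min\{J_0,N-1\},\qquad n=\min\big\{\lfloor k/2\rfloor,\ \lfloor(N-1)/J\rfloor\big\}.$$
Then $Jn\le N-1\le T/4$. If $J=N-1$, then $J\sqrt n\ge N/2$. Otherwise $J\sqrt n\ge\min\{J_0\sqrt{k/3},\frac12\sqrt{NJ_0}\}$. It therefore suffices to force
$$\max_i\frac{\mathcal V_i([T])}{G_iD_i}\ge\frac{J\sqrt n}{50}.\tag{17}$$

Choose unit vectors $\zeta_1,\dots,\zeta_J\in\mathbb R^{\lfloor k/2\rfloor}$ with pairwise inner products at most $\frac12$. Normalized random sign vectors have this property with positive probability. Indeed, by Hoeffding's inequality each pair fails with probability at most $e^{-\lfloor k/2\rfloor/8}$, and $J\le\Lambda\le e^{k/C}$.

Let
$$K=\big\{(y,\xi)\in\mathbb R^{\lfloor k/2\rfloor}\times\mathbb R^n:\ \|y\|\le1,\ \|\xi\|_\infty\le n^{-1/2}\big\}.$$
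This set has dimension at most $k$ and diameter $2\sqrt2$. For $l\in[n]$, the *$l$-th cut of stage $j$* is the affine function
$$(y,\xi)\mapsto\frac{4\langle\zeta_j,y\rangle-3}{\sqrt n}\pm\xi_l .$$
The adversary picks the sign so that the last term is nonnegative at the learner's decision. Cuts are $\sqrt{17}$-Lipschitz, so a constraint that shows them has $G_iD_i<12$. They have three properties.

1. At the learner's decision, a stage-$j$ cut has value at least $(4\langle\zeta_j,y\rangle-3)/\sqrt n$.
2. A stage-$j$ cut is satisfied at every point of $K$ with $y=0$ or with $y=\zeta_{j'}$, $j'\ne j$.
3. Stage-$j$ cuts with distinct indices $l$ are all satisfied at some point $(\zeta_j,\xi)\in K$, obtained by taking $\xi_l=\mp n^{-1/2}$.

In both constructions below, a constraint is the zero function whenever it is not specified. Each constraint shows at most $Jn+1\le N$ different functions.

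### D.2 The case $m<T$: forcing through the losses

Take $\mathcal X=K$ and $F=1$, and use only constraint 1. There are $J$ stages of $\ell=\lfloor T/J\rfloor\ge T/(2J)\ge2n$ rounds each. In stage $j$ the loss is $-\rho_j\langle\zeta_j,y\rangle$, where $\rho_j=64^{j-J}$. Any remaining rounds have zero loss. Whenever $\langle\zeta_j,y_t\rangle\ge\frac78$ and stage $j$ has used fewer than $n$ cuts, the adversary shows the next cut of that stage.

Suppose stage $j$ ends with fewer than $n$ cuts. The adversary then makes all later losses and constraints zero. By properties 2 and 3, some point $(\zeta_j,\xi)$ is feasible. Against this point, every round of stage $j$ has nonnegative regret, and at least $\ell/2$ of them have regret at least $\rho_j/8$. The earlier stages contribute at least $-2\ell\sum_{j'<j}\rho_{j'}\ge-2\ell\rho_j/63$. Hence
$$\mathcal R(T)\ge\rho_j\ell\Big(\frac1{16}-\frac2{63}\Big)\ge\frac{\rho_1\ell}{33}\ge\frac{T^{7/8}}{66J}.$$
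For large $T$ this exceeds $2\sqrt2\,T^{3/4}=FDT^{3/4}$, which contradicts the regret guarantee.

So all $Jn$ cuts are shown, and the instance is feasible by properties 2 and 3. By property 1, each cut is violated by at least $1/(2\sqrt n)$. The total is at least $J\sqrt n/2$, which proves (17).

### D.3 The case $m\ge T$: forcing through the other constraints

All losses are zero. Take a complete $32$-ary tree of depth $J$, and identify each node with the set of leaves below it. Let $\mathcal X$ be the product of one copy of $K$ per leaf, with coordinates $(y_i,\xi_i)$ for leaf $i$.

Each leaf has a constraint whose scope is its own block of coordinates. Each internal node $A$ at depth $j-1$ has a constraint whose scope is the line spanned by the gradient of
$$\bar y_A(x)=\frac1{|A|}\sum_{i\in A}\langle\zeta_j,y_i\rangle .$$
This constraint shows either $0$ or $\frac{15}{16}-\bar y_A$. With $G_A=\|\nabla\bar y_A\|$, the product $G_AD_A$ is the length of the range of $\bar y_A$, which is $2$. The construction uses at most $2\cdot32^J\le m$ constraints.

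Let $A_1$ be the root. Throughout stage $j$, the constraint of node $A_j$ shows $\frac{15}{16}-\bar y_{A_j}$. There are two kinds of rounds.

- If $\bar y_{A_j}(x_t)<\frac78$, the round is a *waiting round*. The constraint of $A_j$ is violated by more than $\frac1{16}$.
- Otherwise the round is a *cutting round*, and every leaf of $A_j$ shows its next stage-$j$ cut. By property 1, the average violation over these leaves is at least $1/(2\sqrt n)$.

The stage ends after $n$ cutting rounds. The adversary then lets $A_{j+1}$ be the child of $A_j$ whose leaves have the largest average accumulated violation.

**Feasibility.** Suppose play stops in or just after stage $j$. If $A_{j+1}$ has not been chosen, take any child of $A_j$. For $j'\le j$ and $i\in A_{j'}\setminus A_{j'+1}$, set $y_i=\zeta_{j'}$ and choose $\xi_i$ by property 3. For $i\in A_{j+1}$, set $(y_i,\xi_i)=0$. All cuts hold, by properties 2 and 3. The node constraints hold because $\bar y_{A_{j'}}\ge\frac{31}{32}-\frac1{32}=\frac{15}{16}$ for every $j'\le j$.

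**Violation.** A completed stage raises the average accumulated violation over $A_j$ by at least $\sqrt n/2$. Passing to $A_{j+1}$ does not lower this average. So if all $J$ stages are completed, the leaf $A_{J+1}$ has violation at least $J\sqrt n/2$, and (17) holds.

Otherwise there are at least $T-Jn\ge\frac34T$ waiting rounds, shared among at most $J$ nodes. One node constraint then has violation at least $\frac{3T}{64J}$. Since $J\le\ln m\le T^{1/4}$ and $n\le T$, we have $T\ge J^2\sqrt n$. That violation is therefore at least $\frac3{64}J\sqrt n$, and dividing by $G_AD_A=2$ gives (17). ∎
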